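\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Learning to Bundle, Order and Price Many Ancillaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online check-out often begins with a focal product, such as a flight or a rental car, and continues with ancillary offers that the customer may abandon at any point. The firm chooses which products to group, in what order to show the groups and what to charge, and it sees only which offers are accepted. Wang, Li and Talluri studied this learning problem for one ancillary and known noise distributions, and left the case of several ancillaries open. We treat $n$ products whose valuation shocks are independent with unknown bounded densities, under three scenarios. (a) Under pure unbundling, the demand curve of a bundle can be learned to accuracy $\eps$ from $\tilde\Theta(\eps^{-5/2})$ offers if it has two products, and from $\tilde\Theta(\eps^{-2})$ offers if it has more. In both cases a firm that sells only the bundle itself needs polynomially more offers. (b) When bundles, order and prices are personalized using $d$ features, we obtain regret $\tilde O(n^2(n+d)^{1/3}T^{2/3})$. The exponent of $T$ is optimal and equals that of a single product, although there are exponentially many bundles. (c) When the firm starts unbundled and may switch once to the grand bundle, the minimax regret is $\tilde\Theta(T^{5/7})$ with one ancillary and $\tilde\Theta(T^{2/3})$ with two or more.
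\end{abstract}

\section{Introduction}
A traveler who books a rental car is next asked about insurance, then about a navigation device, then about prepaid fuel. A buyer of a laptop is offered a warranty, software and a carrying case. Some firms fold several of these ancillaries into the base price, some group them into packages, and some show them one at a time. Customers tire of such screens, so the order matters too.

These choices also determine what the firm learns. Wang, Li and Talluri \cite{WLT} drew attention to this link between the sale format and the data. In their model there is one ancillary and the distributions of the utility shocks are known. Unbundled sales then reveal the demand for the bundle simply because two coefficient vectors add. They close by asking for algorithms that learn to price and order several ancillaries.

When the distributions are unknown, the demand for a bundle is a convolution of unknown curves, and it is no longer clear how much unbundled sales say about it. Learning even one demand curve to accuracy $\eps$ takes about $\eps^{-3}$ offers \cite{PSTW}. A firm that learns every product's curve to that accuracy and then optimizes has regret of order $T^{3/4}$. A firm that treats each bundle as a new product can use single-product methods \cite{TGMP}, but its regret bound is then of order $2^{n/3}T^{2/3}$.

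We show that neither loss is necessary, because the convolution can be learned much faster than any of its factors. The contributions are the following. In $\tilde\Theta$ statements, logarithmic factors are suppressed and $n$, $d$ and the density bound $B$ are fixed.
\begin{enumerate}
\item We determine how many single-product offers are needed to estimate the whole demand curve of a bundle within $\eps$ (Theorems~\ref{thm:est} and~\ref{thm:estlow}):
\begin{center}
\begin{tabular}{ccc}
\toprule
Products in the bundle & Offering them separately & Offering only the bundle\\
\midrule
$2$ & $\tilde\Theta(\eps^{-5/2})$ & $\tilde\Theta(\eps^{-3})$\\
$n\ge3$ & $\tilde\Theta(\eps^{-2})$ & $\Omega(\eps^{-2-1/(n-1)})$\\
\bottomrule
\end{tabular}
\end{center}
The middle column is attained by uniformly random prices, and no adaptive mixture of bundled and unbundled offers improves on it. So, in the minimax sense, a firm learns about a bundle fastest without ever offering it.
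\item We answer the question of \cite{WLT} on several ancillaries, and do so with unknown distributions, unknown abandonment probabilities and a free choice of bundles. For an arbitrary sequence of features the regret is $\tilde O(Bn^2(n+d)^{1/3}T^{2/3})$, and the exponent $2/3$ is optimal (Theorems~\ref{thm:pers} and~\ref{thm:perslow}).
\item For a single irreversible switch from unbundling to the grand bundle, the minimax regret is $\tilde\Theta(T^{5/7})$ if $n=2$ and $\tilde\Theta(T^{2/3})$ if $n\ge3$ (Theorems~\ref{thm:switch} and~\ref{thm:switchlow}). Irreversibility therefore raises the exponent exactly when there is one ancillary.
\end{enumerate}

We review earlier work in \S\ref{sec:lit} and give the model in \S\ref{sec:model}. The three scenarios are treated in \S\ref{sec:pure}, \S\ref{sec:pers} and \S\ref{sec:switch}, with proofs in the appendices.

\section{Literature Review}\label{sec:lit}
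\subsection{Pricing of focal-ancillary products}
Bundling and add-on pricing with known demand have a long history in economics \cite{AY,Ellison,GT}. When no customer leaves early, our selling plans are close to the partition mechanisms of Rubinstein \cite{Rub}, who studies their computation for known distributions. The closest work on learning is \cite{WLT}, from which we take the model of customer behavior and the three scenarios. It obtains $\tilde O(\sqrt T)$ regret for two products with known log-concave shocks. Our lower bounds show that this rate does not survive when the shock distributions are unknown. Ma and Simchi-Levi \cite{MS} consider inference in the opposite direction to ours, from bundle sales to item demand.

\subsection{Bandits and pricing with unknown demand}
Kleinberg and Leighton \cite{KL} introduced regret analysis for posted prices. For one product with linear valuations and an unknown Lipschitz shock distribution, the optimal regret is $\tilde\Theta(T^{2/3})$, by the lower bound of Xu and Wang \cite{XW} and the algorithm of Tullii et al.\ \cite{TGMP}. From the latter we borrow two devices: posting a uniform price whenever the mean valuation is uncertain, and pooling observations that have the same price offset. We weight confidence widths by the probability that an offer is reached, as is done for probabilistically triggered arms \cite{WC} and in the ex-post bound of \cite{WLT}.

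Singla and Wang \cite{SW} learn sequential prices for one item and several buyers. Castiglioni et al.\ \cite{CLM} learn a multivariate distribution function from $\tilde O(\eps^{-3})$ one-bit queries. Neither problem involves a choice of bundles.

\subsection{Estimation of convolutions}
With direct samples, the density of a sum can be estimated at the parametric rate \cite{Frees,SchW}, and a similar acceleration occurs in regression with coarsened predictors \cite{DHM}. Here every factor is seen only through yes/no answers, and the densities have no smoothness. Our analysis for pairs follows the bias--variance calculation for quadratic functionals \cite{BR}. For larger bundles we use the fact that soft thresholding does not increase the magnitude of the true coefficients \cite{Don}. Our lower bound for pairs is a noisy version of the birthday argument for detecting a random shift between two strings \cite{Batu}.

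\section{Model}\label{sec:model}
There are $n$ products, $[n]=\{1,\dots,n\}$, and product $1$ is focal. In period $t=1,\dots,T$ the seller observes features $x_t\in\mathbb R^d$. The customer values product $i$ at
\[
V_{t,i}=v_{t,i}+\xi_{t,i},\qquad v_{t,i}=x_t^\top\theta_i^*.
\]
A set $S$ in place of the subscript $i$ denotes the sum over $i\in S$ of valuations, means or shocks.

The seller chooses a \emph{plan} $A=((S_1,p_1),\dots,(S_J,p_J))$. The bundles $S_j\subseteq[n]$ are disjoint and nonempty, $1\in S_1$, and $p_j\in[0,|S_j|]$. The list $(S_1,\dots,S_J)$ is the \emph{format}. It is \emph{unbundled} if every $S_j$ is a singleton.

The customer starts at the first offer. If she reaches offer $j$, she buys exactly when $V_{t,S_j}\ge p_j$. After decision $y\in\{0,1\}$ she moves to the next offer with probability $\gamma_{j,y}$, independently of everything else, and otherwise leaves. Ancillaries require the focal product, so we set $\gamma_{1,0}=0$ and $\gamma_{1,1}=1$. The other $\gamma_{j,y}$ are arbitrary. This covers customers who leave at their first refusal as well as customers with limited patience. The seller observes each decision and the point of departure. For $n=2$ this is the purchase process of \cite{WLT}.

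\subsection{Assumptions}
\begin{assumption}[Boundedness]\label{as:b}
$\|x_t\|_2\le1$, $\|\theta_i^*\|_2\le1$ and $V_{t,i}\in[0,1]$. The sequence $(x_t)$ is arbitrary but fixed in advance.
\end{assumption}
\begin{assumption}[Distribution]\label{as:d}
The shocks are independent across periods and products. The shock $\xi_{t,i}$ has mean zero and a density that does not depend on $t$ and is at most $B$.
\end{assumption}
Both assumptions hold throughout, and they imply $B\ge1$. The seller knows $B$ but not the densities, the $\theta_i^*$ or the $\gamma_{j,y}$ for $j\ge2$. Additivity and independence are as in \cite{WLT}. We drop their knowledge of the distributions, log-concavity and smoothness, and we add bounded valuations. The next assumption is used only in \S\ref{sec:switch}.
\begin{assumption}\label{as:x}
The features $X_t$ are i.i.d.\ from an unknown distribution and independent of all other randomness.
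\end{assumption}
We write $C,c$ for positive constants that may change between lines. They are universal unless stated otherwise.

\subsection{Selling strategy with known parameters}
Let $Q_S(z)=\prob(\xi_{t,S}\ge z)$. This function is $B$-Lipschitz. Because the bundles of a plan are disjoint, a visit is a sequence of independent coin tosses. There is a purchase coin with bias $Q_{S_j}(p_j-v_{t,S_j})$ for each offer, and a continuation coin with bias $\gamma_{j,y}$ for each $j<J$ and $y$. Only the coins that the customer reaches are tossed, and the seller sees their outcomes. Write $r(A;q)$ for the expected revenue of plan $A$ when its coins $\kappa$ have biases $q_\kappa$.

\begin{lemma}\label{lem:couple}
For any bias vectors $q,q'$,
\[
|r(A;q)-r(A;q')|\le n\sum_\kappa \prob_q(\kappa\text{ is tossed})\,|q_\kappa-q'_\kappa|.
\]
\end{lemma}
\begin{proof}
Generate both visits from the same uniform variables, one per coin. The visits agree unless a coin tossed under $q$ lands differently under $q'$. Whether a coin is tossed is independent of its own uniform variable. Apply a union bound and note that revenue lies in $[0,n]$.
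\end{proof}

For a family $\cF$ of formats, let $r^*_\cF(x)$ be the largest expected revenue at features $x$ among plans with format in $\cF$. We write $r_u^*$ for the family of unbundled formats and $r_b^*$ for the single format $([n])$, the grand bundle.

\subsection{Performance measure}
In \S\ref{sec:pure} we count the offers needed for a given estimation accuracy. In \S\ref{sec:pers} and \S\ref{sec:switch} we compare the realized revenues $R_t$ with the revenue of a seller who knows the model. The benchmark is given in each section.

\section{Learning Bundles from Pure Unbundling}\label{sec:pure}
This section has no features. The valuations $V_1,\dots,V_n\in[0,1]$ are independent with densities at most $B$, and the target is the demand curve $D_S(p)=\prob(V_S\ge p)$. Each product $i$ is offered to $N$ fresh customers at independent uniform prices $U_{i,s}\in[0,1]$, and $Y_{i,s}\in\{0,1\}$ records the sale.

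\subsection{Estimation algorithm}
Let $\iota=\sqrt{-1}$, $\omega_m=\pi m/n$ and $\phi_i(m)=\E e^{\iota\omega_mV_i}$. Fix $\ell\ge1$ with $N\ge4\ell$, and put $\sigma=2\sqrt{\ell/N}$. Define raw and soft-thresholded estimates
\[
\tilde\phi_i(m)=1+\frac{\iota\omega_m}{N}\sum_{s=1}^NY_{i,s}e^{\iota\omega_mU_{i,s}},\qquad
\hat\phi_i(m)=\tilde\phi_i(m)\Big(1-\frac{\omega_m\sigma}{|\tilde\phi_i(m)|}\Big)_+,
\]
with $\hat\phi_i(m)=0$ when $\tilde\phi_i(m)=0$. For a sequence $\phi$ let
\[
\mathcal I_M[\phi](p)=\frac12+\frac2\pi\sum_{\substack{1\le m\le M\\ m\text{ odd}}}\frac{\operatorname{Im}\big(e^{-\iota\omega_mp}\phi(m)\big)}{m}.
\]
For $|S|\ge3$ the estimator is $\hat D_S=\mathcal I_N[\prod_{i\in S}\hat\phi_i]$. For a pair we may ignore the other products and take $n=2$. The estimator is then $\hat D_{\{1,2\}}=\mathcal I_M[\tilde\phi_1\tilde\phi_2]$ with $M=\lceil\sigma^{-4/5}\rceil$.

\begin{theorem}\label{thm:est}
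With probability at least $1-10nNe^{-\ell}$, for all $p\in[0,n]$:
\begin{itemize}
\item[(a)] if $n=2$, then $|\hat D_{\{1,2\}}(p)-D_{\{1,2\}}(p)|\le CB(\ell/N)^{2/5}$;
\item[(b)] for every $S$ with $|S|\ge3$, $\ |\hat D_S(p)-D_S(p)|\le 8B|S|\sqrt{\ell/N}+nB/N$.
\end{itemize}
The same holds if the $N$ customers for product $i$ have different distributions on $[0,1]$, each with density at most $B$, provided that $V_i$ is given the average of these distributions.
\end{theorem}

For the converse, an \emph{offer} is a pair $(S,p)$ shown to a fresh customer. A procedure is \emph{$\eps$-accurate} if on every instance, with probability at least $3/4$, it returns a function within $\eps$ of $D_{[n]}$ uniformly on $[0,n]$.

\begin{theorem}\label{thm:estlow}
Fix $n\ge2$ and $B\ge2$. There is $c_n>0$ such that, for all small $\eps$, an $\eps$-accurate procedure that makes at most $N$ adaptively chosen offers satisfies:
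\begin{itemize}
\item[(a)] $N\ge c_n\eps^{-5/2}$ if $n=2$, and $N\ge c_n\eps^{-2}$ if $n\ge3$;
\item[(b)] $N\ge c_n\eps^{-2-1/(n-1)}$ if it offers only the bundle $[n]$.
\end{itemize}
\end{theorem}
For $n=2$, part (b) is matched up to a logarithm by sampling a grid of prices. The density bound cannot be dropped from Theorem~\ref{thm:est}: if all valuations but one are deterministic, the bundle behaves like a single product.

\subsection{Error analysis}
\begin{lemma}\label{lem:four}
\emph{(i)} $D_S=\mathcal I_\infty[\prod_{i\in S}\phi_i]$ on $[0,n]$. \emph{(ii)} $\sum_{m\ge1}|\phi_i(m)|^2\le nB$. \emph{(iii)} $\E\tilde\phi_i=\phi_i$, and with probability at least $1-4nNe^{-\ell}$ we have $|\tilde\phi_i(m)-\phi_i(m)|\le\omega_m\sigma$ for all $i$ and all $m\le N$.
\end{lemma}
Binary feedback inflates the error at frequency $m$ by a factor $m$, and the inversion formula divides it by $m$. The error in one product's coefficients is then summed against the coefficients of the other products. With two or more other products that sum is bounded, by (ii) and Cauchy--Schwarz. With only one other product it need not be, and we must truncate.

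The obstacle for pairs is that two irregular demand curves may carry matching patterns. The match creates a spike in the bundle's demand at one unknown price. The next lemma bounds how fast this can be detected.

Let $K\ge2$ and $h=1/(8K)$, and let $a_0,\dots,a_{2K-1}$ be independent uniform signs. Under hypothesis $H_0$, the signs $b_0,\dots,b_{K-1}$ are also uniform and independent. Under $H_s$, for $K\le s<2K$, they are $b_k=a_{s-k}$. Let $e_m$, for $K\le m<2K$, be the indicator that $H_m$ holds. A \emph{query} names one variable $w$ among the $a_j,b_k,e_m$ and numbers $q\in[1/8,7/8]$ and $|\lambda|\le h$. It returns a fresh Bernoulli$(q+\lambda w)$ variable.

\begin{lemma}[Hidden Shift]\label{lem:shift}
Let $P_s$ be the law under $H_s$ of the transcript of an adaptive rule that makes at most $N$ queries. Then
\[
\frac1K\sum_{s=K}^{2K-1}\KL(P_0\|P_s)\le C\Big(\frac{N^2}{K^5}+\frac N{K^3}\Big).
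\]
\end{lemma}

\section{Personalized Mechanism}\label{sec:pers}
The seller now chooses a plan for each customer from a known family $\cF$ of formats. We require that $\cF$ contain the unbundled formats, and it may contain all formats. The regret is
\[
\mathrm{Reg}_T=\sum_{t=1}^Tr_\cF^*(x_t)-\E\sum_{t=1}^TR_t .
\]
Set
\[
\ell=3\log(2nT),\qquad \eps=\Big\lceil\Big(\frac{T}{(n+d)\ell^2}\Big)^{1/3}\Big\rceil^{-1},\qquad \Lambda=Bn^2(n+d)^{1/3}(T\ell)^{2/3}.
\]
For the upper bounds we assume $T\ge n^3(n+d)\ell^2$, since otherwise $\Lambda\ge nT$ bounds the regret of every policy. Then
\begin{equation}\label{eq:eps}
n\eps\le1,\qquad \eps^3T\ge(n+d)\ell^2/8,\qquad Bn^2\eps T\le\Lambda .
\end{equation}

\subsection{Algorithm}
The algorithm separates bundles by size. There are exponentially many bundles of three or more products, but Theorem~\ref{thm:est}(b) learns all of them from one short experiment. Singletons and pairs cannot be learned that quickly. There are at most $n^2$ of them, however, so they can be learned by optimism while selling.

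To \emph{test product $i$ at price $p$} is to use the plan $((\{1\},p))$ if $i=1$ and $((\{1\},0),(\{i\},p))$ otherwise, with $p$ clipped to $[0,1]$. Almost surely this reveals $Y=\mathbf 1\{V_{t,i}\ge p\}$. For each product the algorithm keeps
\[
\Sigma_i=I+\sum_sx_sx_s^\top,\qquad\hat\theta_i=\Sigma_i^{-1}\sum_sY_sx_s,
\]
where $s$ runs over the earlier \emph{mean periods} of product $i$ (see Algorithm~\ref{alg:1}). Let $\hat v_{t,i}$ be a point of $\eps\mathbb Z\cap[0,1]$ nearest to $x_t^\top\hat\theta_i$. Once the \emph{shape periods} are complete, their records $(U,Y)$ are passed to the estimator of \S\ref{sec:pure}, and we set
\[
\hat Q_S(z)=\hat D_S\big((z+|S|)/2\big),\qquad |z|\le|S|.
\]

In a \emph{selling period} all prices lie in $\eps\mathbb Z$. The purchase coin of an offer $(S,p)$ gets the label $(S,z)$ with $z=p-\hat v_{t,S}$, and a continuation coin gets the label $(j,y)$. A label is \emph{large} if it belongs to a bundle with $|S|\ge3$, and \emph{small} otherwise. Its confidence interval is
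\begin{equation}\label{eq:ci}
\hat Q_S(z)\pm15B|S|\eps\quad\text{(large)},\qquad
\bar Y_\kappa\pm\big(\sqrt{\ell/N_\kappa}+12B\eps\big)\quad\text{(small)}.
\end{equation}
Here $N_\kappa$ counts the tosses with label $\kappa$ in earlier selling periods and $\bar Y_\kappa$ is their average. Endpoints are clipped to $[0,1]$, and the interval is $[0,1]$ if $N_\kappa=0$.

\begin{algorithm}[ht]
\caption{Confidence-based Bundling, Ordering and Pricing}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{Input:} family $\cF$ and an integer $N\ge4\ell/\eps^2$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and draw $U$ uniformly from $[0,1]$.
\IF{$x_t^\top\Sigma_i^{-1}x_t>\eps^2/\ell$ for some $i$}
\STATE \emph{Mean period:} test the smallest such $i$ at price $U$ and update $\Sigma_i,\hat\theta_i$.
\ELSIF{some product $i$ has had fewer than $N$ shape periods}
\STATE \emph{Shape period:} test the smallest such $i$ at price $\hat v_{t,i}+2U-1$ and record $(U,Y)$.
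\ELSE
\STATE \emph{Selling period:} maximize $r(A;q)$ jointly over plans $A$ with format in $\cF$ and prices in $\eps\mathbb Z$, and over biases $q$ in the intervals \eqref{eq:ci}. Use a maximizing plan.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
\begin{theorem}\label{thm:pers}
For $n\ge1$, Algorithm~\ref{alg:1} with $N=\lceil4\ell/\eps^2\rceil$ has regret at most
\[
C\Big(\underbrace{n}_{\text{bad event}}+\underbrace{n^2d\ell^2/\eps^2}_{\text{tests}}+\underbrace{Bn^2\eps T}_{\text{rounding and large labels}}+\underbrace{n^2\sqrt{n\ell T/\eps}}_{\text{small labels}}\Big)=O(\Lambda),
\]
that is, $O\big(Bn^2(n+d)^{1/3}(T\log(2nT))^{2/3}\big)$.
\end{theorem}

\begin{theorem}\label{thm:perslow}
Let $n\ge2$ and $B\ge32n$. For every $\cF$ as above and every policy, some instance with constant features has $\mathrm{Reg}_T\ge cT^{2/3}$.
\end{theorem}

The upper bound rests on three lemmas, which hold for every $N\ge4\ell/\eps^2$.

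\begin{lemma}[Good Event]\label{lem:good}
With probability at least $1-C/T$:
\begin{itemize}
\item[(i)] $|\hat v_{t,i}-v_{t,i}|\le3\eps$ for all $i$ in all shape and selling periods;
\item[(ii)] once the shape periods are complete, $\sup_{|z|\le|S|}|\hat Q_S(z)-Q_S(z)|$ is at most $12B|S|\eps$ for all $|S|\ge3$, and at most $CB((\ell/N)^{2/5}+\eps)$ if $|S|=n=2$;
\item[(iii)] in every selling period, the interval of every available coin contains its true bias.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:count}
There are at most $2nd\ell^2/\eps^2$ mean periods and at most $nN$ shape periods.
\end{lemma}

\begin{lemma}\label{lem:any}
With probability at least $1-C/T$, for all $t\le T$,
\[
\sum_{s\le t}\big(r^*_\cF(x_s)-R_s\big)\le C\Big(n^2N+\frac{n^2d\ell^2}{\eps^2}+Bn^2\eps T+n^2\sqrt{\frac{n\ell T}{\eps}}\Big)=O(n^2N+\Lambda).
\]
\end{lemma}

\section{One-Switch Setting}\label{sec:switch}
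Now let $n\ge2$. The seller uses unbundled plans, with any order and prices, until a time of its choosing. From then on it may sell only the grand bundle. Under Assumption~\ref{as:x} put $\bar r_u=\E r_u^*(X)$ and $\bar r_b=\E r_b^*(X)$. As in \cite{WLT}, the regret is
\[
\mathrm{Reg}^{\mathrm{sw}}_T=T\max\{\bar r_u,\bar r_b\}-\E\sum_{t=1}^TR_t.
\]

\subsection{One-switch algorithm}
The seller cannot try the bundle before committing, so it must evaluate the bundle by Theorem~\ref{thm:est} even when $n=2$. It needs no separate estimate of $\bar r_u$, because the revenue collected so far serves that purpose. Let
\[
\Lambda'=\Lambda+\mathbf 1\{n=2\}\,BT^{5/7}\ell^{2/7},
\]
and let $C_0$ be the universal constant in \eqref{eq:sw} below.

\begin{algorithm}[ht]
\caption{One-Switch Algorithm}\label{alg:2}
\begin{algorithmic}
\STATE Run Algorithm~\ref{alg:1} on the unbundled formats with $N=\lceil 4\ell/\eps^2+\mathbf 1\{n=2\}T^{5/7}\ell^{2/7}\rceil$.
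\STATE In each selling period $s$ compute $\hat r_s=\max_{p\in[0,n]}p\,\hat Q_{[n]}(p-\hat v_{s,[n]})$.
\STATE Let $Z_t$ be the sum of $\hat r_s-R_s$ over the selling periods $s\le t$.
\STATE Switch after the first period $t$ with $Z_t>2C_0\Lambda'$.
\STATE After the switch, run a fresh copy of Algorithm~\ref{alg:1} for the single product with valuation $V_{t,[n]}/n$, multiplying its prices by $n$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
\begin{theorem}\label{thm:switch}
Algorithm~\ref{alg:2} has $\mathrm{Reg}^{\mathrm{sw}}_T\le C\Lambda'$. This is $\tilde O(B(T^{5/7}+d^{1/3}T^{2/3}))$ if $n=2$, and $\tilde O(Bn^2(n+d)^{1/3}T^{2/3})$ if $n\ge3$.
\end{theorem}

\begin{theorem}\label{thm:switchlow}
Let $B\ge32n$ and let $T$ be large. For every one-switch policy, some instance with constant features has $\mathrm{Reg}^{\mathrm{sw}}_T\ge cT^{5/7}$ if $n=2$, and $\mathrm{Reg}^{\mathrm{sw}}_T\ge cT^{2/3}$ if $n\ge3$.
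\end{theorem}

The exponent $5/7$ balances the cost $N$ of testing against the loss $TN^{-2/5}$ from choosing the wrong format. In the lower bound the two formats are nearly tied, and a hidden shift decides which is better. The shift affects unbundled demand only at prices that lose a constant amount of revenue.

\section{Comments and Conclusion}
We have found the optimal regret exponents for selling a focal product with any number of ancillaries when the shock distributions are unknown. They follow from the rates at which unbundled sales reveal the demand for a bundle: $N^{-2/5}$ for two products and $N^{-1/2}$ for more, up to logarithms.

We do not claim that the powers of $n$, $d$ and $B$ are optimal, or that Theorem~\ref{thm:estlow}(b) is tight for $n\ge3$. Our guarantees are statistical. Each $\hat D_S(p)$ takes polynomial time to evaluate, but we have no polynomial-time method for the maximization in Algorithm~\ref{alg:1}, and the related problem for known discrete distributions is NP-hard \cite{Rub}. It would be interesting to know whether regret $\mathrm{poly}(n)\,\tilde O(T^{2/3})$ remains possible when valuations have atoms.

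\appendix

\section{Analysis of the Demand Estimator}
\subsection{Proof of Lemma~\ref{lem:four}}
(i) The series $\frac4\pi\sum_{m\text{ odd}}\sin(\omega_mw)/m$ has uniformly bounded partial sums and converges to $\operatorname{sign}(w)$ on $(-n,n)$. The variable $V_S-p$ has a density and lies in $[-n,n]$. Apply dominated convergence to $D_S(p)=\frac12+\frac12\E\operatorname{sign}(V_S-p)$.

(ii) Let $f_i$ be the density of $V_i$. Parseval's identity on $[-n,n]$ gives $\sum_{m\in\mathbb Z}|\phi_i(m)|^2=2n\int f_i^2\le2nB$, and $|\phi_i(-m)|=|\phi_i(m)|$.

(iii) For $V\in[0,1]$ and an independent uniform $U$,
\[
1+\iota\omega\,\E\big[\mathbf 1\{V\ge U\}e^{\iota\omega U}\big]=1+\iota\omega\,\E\int_0^Ve^{\iota\omega u}du=\E e^{\iota\omega V}.
\]
Averaging over the $N$ customers gives unbiasedness, also when their distributions differ. The real and imaginary parts of $Ye^{\iota\omega U}$ lie in $[-1,1]$. By Hoeffding's inequality, each of their averages deviates from its mean by more than $\sqrt{2\ell/N}$ with probability at most $2e^{-\ell}$. Take a union bound. \qed

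\subsection{Proof of Theorem~\ref{thm:est}}
The proof never uses that customers are identically distributed. Let $\mathcal E$ be the event in Lemma~\ref{lem:four}(iii). Since $|\phi_i|\le1$, part (ii) and Cauchy--Schwarz give
\begin{equation}\label{eq:l1}
\sum_{m\ge1}\prod_{i\in S'}|\phi_i(m)|\le nB\qquad\text{whenever }|S'|\ge2.
\end{equation}
In particular, for $|S|\ge2$, truncating the series in (i) at $M$ changes it by at most $nB/M$.

\paragraph{Part (b).} On $\mathcal E$, for $m\le N$, we have $|\hat\phi_i(m)|\le|\phi_i(m)|$ and $|\hat\phi_i(m)-\phi_i(m)|\le2\omega_m\sigma$. Replacing one factor at a time,
\[
\Big|\prod_{i\in S}\hat\phi_i(m)-\prod_{i\in S}\phi_i(m)\Big|\le2\omega_m\sigma\sum_{i\in S}\prod_{j\in S\setminus\{i\}}|\phi_j(m)|.
\]
Multiply by $2/(\pi m)$, sum over $m$, and apply \eqref{eq:l1} to each $S\setminus\{i\}$. The result is at most $(4\sigma/n)|S|\,nB=8B|S|\sqrt{\ell/N}$. Truncation adds $nB/N$.

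\paragraph{Part (a).} Write $\tilde\phi_1\tilde\phi_2-\phi_1\phi_2=\tilde\phi_2(\tilde\phi_1-\phi_1)+\phi_1(\tilde\phi_2-\phi_2)$. Each term has the form $\alpha(\tilde\phi_i-\phi_i)$, where the sequence $\alpha$ is independent of the data on product $i$. Below, sums over $m$ and the Euclidean norm $\|\alpha\|$ are over odd $m\le M$. As $\omega_m=\pi m/2$, the contribution of this term to the error is
\[
W(p)=\frac1N\sum_{s=1}^N\Big(Y_{i,s}g_p(U_{i,s})-\E[Y_{i,s}g_p(U_{i,s})\mid\alpha]\Big),\qquad g_p(u)=\operatorname{Re}\sum_m\alpha(m)e^{\iota\omega_m(u-p)}.
\]
Orthogonality on an interval of length $4$ gives $\int_0^1g_p^2\le4\|\alpha\|^2$. Also $|g_p|\le\sqrt M\|\alpha\|$. For fixed $p$, Bernstein's inequality conditional on $\alpha$ shows that, with probability at least $1-2e^{-\ell}$,
\[
|W(p)|\le C\|\alpha\|\big(\sigma+\sqrt M\sigma^2\big)\le C\sigma\|\alpha\|.
\]
Apply this to both terms at the $2N+1$ multiples of $1/N$ in $[0,2]$. Together with $\mathcal E$, the failure probability is at most $20Ne^{-\ell}$.

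On $\mathcal E$, since $M\le N$, differentiating the Fourier sum gives
\[
|W'(p)|\le\sum_m|\alpha(m)|\,\omega_m\sigma\le C\sigma M^{3/2}\|\alpha\|\le CN\sigma\|\alpha\|.
\]
So $|W(p)|\le C\sigma\|\alpha\|$ for all $p\in[0,2]$. On $\mathcal E$ we also have $\|\alpha\|\le\sqrt{2B}+C\sigma M^{3/2}$. The total error is thus at most $C(\sigma\sqrt B+\sigma^2M^{3/2}+B/M)\le CB\sigma^{4/5}$. \qed

\section{Proof of the Lower Bounds of Section~\ref{sec:pure}}
We use Pinsker's inequality, the chain rule for $\KL$, and the bound $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$ for Bernoulli laws. For $q'\in[1/16,15/16]$ the last expression is at most $18(q-q')^2$.

\subsection{Proof of Lemma~\ref{lem:shift}}
Condition on the rule's internal randomness, and pad with queries having $\lambda=0$ so that there are exactly $N$. Each answer involves at most one sign. Hence after $t$ answers the likelihood, as a function of the signs, is proportional to $\prod_w(1+\mu_t(w)w)$. The product is over the $3K$ signs, the numbers $\mu_t(w)\in(-1,1)$ are determined by the transcript, and they are the same under every hypothesis. Under $H_0$ the posterior mean of $w$ is $\mu_t(w)$. Put $\Phi_t=\sum_w\mu_t(w)^2$.

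Suppose the next query names a sign $w$, and write $\mu=\mu_t(w)$ and $\bar q=q+\lambda\mu$. By Bayes' rule the answer $Y$ changes $\mu$ by
\[
\frac{\lambda(1-\mu^2)(Y-\bar q)}{\bar q(1-\bar q)}
\]
and leaves the other means unchanged. Under $P_0$ this increment has conditional mean zero and variance at most $18h^2$. Queries of an $e_m$ do not change $\Phi_t$. Therefore $\E_0\Phi_t\le18h^2t$.

Under $H_s$, a sign that is tied to no other still has posterior mean $\mu$. If $w$ is tied to $w'$ and $\mu'=\mu_t(w')$, its posterior mean is $(\mu+\mu')/(1+\mu\mu')$. This differs from $\mu$ by
\[
\frac{|\mu'|(1-\mu^2)}{1+\mu\mu'}\le2|\mu'|.
\]
The conditional divergence of the next answer is therefore at most $72h^2\mu_t(w')^2$. Different values of $s$ tie $w$ to different partners, so these divergences sum over $s$ to at most $72h^2\Phi_t$. For a query of $e_m$, only $s=m$ contributes, and it contributes at most $18h^2$. The chain rule now gives
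\[
\sum_s\KL(P_0\|P_s)\le\sum_{t<N}\big(72h^2\E_0\Phi_t+18h^2\big)\le C(N^2h^4+Nh^2).
\]
Divide by $K$ and substitute $h=1/(8K)$. \qed

\subsection{Demand curves with a hidden shift}\label{app:inst}
In the rest of this appendix, constants may depend on $n$. Fix a nonzero smooth function $\psi$ supported in $[0,1/2]$, scaled so that $\chi=\psi^{(n-1)}$ satisfies $|\chi|,|\chi'|\le1/20$. Let $\Gamma=-\psi'*\chi'$. This function is supported in $[0,1]$ and has integral zero. It is nonzero because its Fourier transform is a product of nonzero entire functions. Thus $\Gamma^*=\max\Gamma>0$.

Take base demand curves $D_1^0,D_2^0$ with densities $f_1^0,f_2^0$, and intervals $I_1=[u_1,u_1+1/4]$ and $I_2=[u_2,u_2+1/8]$, such that $D_i^0\in[1/8,7/8]$ and $f_i^0\ge1/20$ on $I_i$. Given the signs, set $D_i=D_i^0+\delta_i$, where
\[
\delta_1(u)=h\sum_{j<2K}a_j\,\chi\Big(\frac{u-u_1}h-j\Big),\qquad
\delta_2(u)=h\sum_{k<K}b_k\,\chi\Big(\frac{u-u_2}h-k\Big).
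\]
These are demand curves whose densities are within $1/20$ of the base densities. An offer of product $i$ alone at a price in $I_i$ is a query in the sense of Lemma~\ref{lem:shift}. At other prices its law does not depend on the signs.

Define
\[
\rho_m=\sum_{j+k=m}a_jb_k,\qquad G(p)=h^n\sum_m\rho_m\,\Gamma\Big(\frac{p-u_1-u_2}h-m\Big).
\]
At each $p$ at most one term of $G$ is nonzero, and $G$ is supported in $u_1+u_2+[0,3/8]$. Since $\Gamma^{(n-2)}=-\chi*\chi'$, we have $G^{(n-2)}=-\delta_1*\delta_2'$. Expanding $D_{\{1,2\}}=D_1*(f_2^0-\delta_2')$ gives
\begin{equation}\label{eq:expand}
D_{\{1,2\}}-D^0_{\{1,2\}}=\delta_1*f_2^0+\delta_2*f_1^0+G^{(n-2)}.
\end{equation}

Under $H_0$, each $\rho_m$ is a sum of at most $K$ independent uniform signs. Under $H_s$ we have $\rho_s=K$. For $m\ne s$ the index pairs $\{m-k,s-k\}$ are distinct edges of a union of disjoint paths, so the products $a_{m-k}a_{s-k}$ are again independent uniform signs. Call the signs \emph{typical} if $|\rho_m|\le K^{2/3}$ for every $m$, except $m=s$ under $H_s$. By Hoeffding's inequality, under each hypothesis this fails with probability at most $6Ke^{-K^{1/3}/2}=o(1)$.

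\subsection{Proof of Theorem~\ref{thm:estlow}}
Let all base valuations be uniform on $[0,1]$, take $u_1=u_2=1/4$, and perturb products $1$ and $2$ as above. Write $D$ and $D^0$ for the perturbed and base demand curves of $[n]$.

Convolving $g'$ with the uniform density gives $\nabla g=g(\cdot)-g(\cdot-1)$. Now $\delta_1+\delta_2=g^{(n-1)}$ for a function $g$ supported in $[1/4,1/2]$ with $|g|\le Ch^n$. Convolving \eqref{eq:expand} with the other $n-2$ uniform densities yields
\[
D-D^0=\nabla^{n-1}g+\nabla^{n-2}G.
\]
This vanishes outside $[1/4,n-1/2]$, an interval on which $D^0$ is bounded away from $0$ and $1$. The integer translates of $G$ have disjoint supports. Hence
\begin{equation}\label{eq:point}
|D(p)-D^0(p)|\le Ch^n(1+|\rho_{m(p)}|)
\end{equation}
for an index $m(p)$ that depends only on $p$. Under $H_s$ we also have $\|D-D^0\|_\infty\ge h^n(\Gamma^*K-C)$.

Choose $K=\lfloor c\,\eps^{-1/(n-1)}\rfloor$ with $c$ small. For small $\eps$, the distance $\|D-D^0\|_\infty$ exceeds $3\eps$ under every $H_s$, $s\ge K$, and is at most $\eps$ for typical signs under $H_0$. Let $\mathcal A$ be the event that the output is within $2\eps$ of $D^0$. It has probability at least $3/4$ on the base instance and on typical $H_0$ instances, and at most $1/4$ on every $H_s$ instance.

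\paragraph{Part (b).} Let $P^{\rm base}$ and $P^{a,b}$ be the laws of the transcript on the base and perturbed instances, and let $p_t$ be the prices offered. For every $H_s$ instance,
\[
\frac12\le\KL(P^{\rm base}\|P^{a,b})\le C\,\E^{\rm base}\sum_{t}\big(D(p_t)-D^0(p_t)\big)^2.
\]
Average over a uniform $s$ and over the signs. The law $P^{\rm base}$ depends on neither, and the average of each $\rho_m^2$ is at most $K+K^2/K$. By \eqref{eq:point}, $1/2\le CNh^{2n}K$. So $N\ge cK^{2n-1}$, which is the claim.

\paragraph{Part (a), $n=2$.} We may assume $N\le K^{5/2}$. Modify the answers to offers of the pair, giving them mean $D^0(p)$ under $H_0$ and
\[
D^0(p)+h^2K\,\Gamma\big((p-1/2)/h-s\big)
\]
under $H_s$. For typical signs this changes each mean by $O(h^{4/3})$, and only on $[1/4,3/2]$. The divergence between the true and modified transcripts is then $O(Nh^{8/3})=o(1)$. So in the modified model $P_0(\mathcal A)-P_s(\mathcal A)\ge1/2-o(1)$, uniformly in $s$.

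In that model every offer is a query or has a known law, because $D^0\in[1/8,7/8]$ on the support of $G$. Lemma~\ref{lem:shift} and Pinsker's inequality give $N\ge cK^{5/2}$.

\paragraph{Part (a), $n\ge3$.} Compare the base instance with the one in which $D_1(u)=(1-u)(1+18n\eps u)$. The mean of $V_{[n]}$ rises by $3n\eps$, so $D_{[n]}$ rises by at least $3\eps$ somewhere. The two densities of $V_1$ differ by $O(\eps)$ uniformly. Even $N$ fully observed valuation vectors therefore have divergence $O(N\eps^2)$, and $N\ge c\eps^{-2}$ follows. \qed

\section{Proof of Section~\ref{sec:pers}}
\subsection{Proof of Lemma~\ref{lem:good}}
The type of each period and the product tested are determined by $(x_t)$ alone.

(i) In a mean period of product $i$ we have $\E Y_s=\E V_{s,i}=x_s^\top\theta_i^*$, and these answers are independent. Write
\[
x_t^\top(\hat\theta_i-\theta_i^*)=\sum_s(x_t^\top\Sigma_i^{-1}x_s)(Y_s-\E Y_s)-x_t^\top\Sigma_i^{-1}\theta_i^*.
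\]
If $t$ is not a mean period, the squared weights sum to at most $x_t^\top\Sigma_i^{-1}x_t\le\eps^2/\ell$. The last term is at most $\eps$ in absolute value, by Cauchy--Schwarz and $\Sigma_i\succeq I$. By Hoeffding's inequality the sum exceeds $\eps$ in absolute value with probability at most $2e^{-2\ell}$. Rounding adds at most $\eps$, since $v_{t,i}\in[0,1]$. Take a union bound over $t$ and $i$.

(ii) We may assume $nN\le T$. Condition on the data of all mean periods, and suppose (i) holds. This fixes every $\hat v_{t,i}$ and does not affect the shocks or uniform draws of other periods. In a shape period, $Y=\mathbf 1\{V'\ge U\}$ with
\[
V'=\tfrac12\big(\xi_{t,i}+v_{t,i}-\hat v_{t,i}+1\big)\in[0,1].
\]
These variables are independent with densities at most $2B$. By the last sentence of Theorem~\ref{thm:est}, $\hat Q_S(z)$ estimates $\prob(\sum_{i\in S}(\xi_i+\eta_i)\ge z)$. Here the $\eta_i$ are independent of each other and of the shocks $\xi_i$, and $\eta_i$ is uniform over the $N$ errors $v_{t,i}-\hat v_{t,i}$. This target is within $3B|S|\eps$ of $Q_S(z)$.

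For $|S|\ge3$, the estimation error is at most $16B|S|\sqrt{\ell/N}+2nB/N\le9B|S|\eps$, using $n\eps\le1$. For $|S|=n=2$ use Theorem~\ref{thm:est}(a). The failure probability is at most $10Te^{-\ell}$.

(iii) Under (i), a coin with label $(S,z)$ has bias $Q_S(z+\hat v_{t,S}-v_{t,S})$, which is within $3B|S|\eps$ of $Q_S(z)$. With (ii), this settles large labels. It also shows that two coins with the same small label have biases within $12B\eps$ of each other.

There are at most $L=6n^2/\eps$ small labels. For each, the successive outcomes minus their biases are martingale differences with conditional range of length one. By the Azuma--Hoeffding inequality, the average of the first $k$ of them exceeds $\sqrt{\ell/k}$ in absolute value with probability at most $2e^{-2\ell}$. A union bound over labels and $k\le T$ costs $2LTe^{-2\ell}\le C/T$. \qed

\subsection{Proof of Lemma~\ref{lem:count}}
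The elliptical potential lemma \cite[Lemma 19.4]{LS} states that, for at most $T$ vectors $z_s\in\mathbb R^d$ of norm at most one,
\[
\sum_sz_s^\top\Big(I+\sum_{s'<s}z_{s'}z_{s'}^\top\Big)^{-1}z_s\le2d\log(1+T/d).
\]
Apply it to the mean periods of one product. Each term exceeds $\eps^2/\ell$ and the right side is at most $2d\ell$. The count of shape periods is immediate. \qed

\subsection{Proofs of Lemma~\ref{lem:any} and Theorem~\ref{thm:pers}}
Each mean or shape period contributes at most $n$. By Lemma~\ref{lem:count} this gives the first two terms of Lemma~\ref{lem:any}.

In a selling period $s$, let $W_s$ be the total length of the intervals of the coins that are actually tossed. Then $0\le W_s\le2n$. Let $\E_s$ denote expectation given the history up to the choice of plan. Rounding the prices of an optimal plan down to $\eps\mathbb Z$ changes each purchase bias by at most $B\eps$ and the total payment by at most $n\eps$. By Lemma~\ref{lem:couple} it loses at most $2Bn^2\eps$.

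On the good event, the rounded plan with its true biases is feasible in the algorithm's maximization. Let $(A_s,\tilde q)$ be the maximizer. A second use of Lemma~\ref{lem:couple} gives
\[
r_\cF^*(x_s)-2Bn^2\eps\le r(A_s;\tilde q)\le\E_s[R_s+nW_s].
\]
Since $R_s+nW_s\in[0,3n^2]$, the Azuma--Hoeffding inequality lets us remove the conditional expectations from all partial sums at a cost of $3n^2\sqrt{T\ell}$, with failure probability at most $Te^{-2\ell}$.

It remains to sum the $W_s$. The terms in \eqref{eq:ci} proportional to $\eps$ contribute at most $60Bn\eps$ per period. A label is tossed at most once per period. If a small label is tossed $k$ times in all, the remaining parts of its lengths sum to at most $1+2\sum_{1\le j<k}\sqrt{\ell/j}\le5\sqrt{\ell k}$. There are at most $2nT$ tosses and $L$ small labels, so Cauchy--Schwarz gives
\[
n\sum_sW_s\le60Bn^2\eps T+5n\sqrt{2\ell nTL}\le C\big(Bn^2\eps T+n^2\sqrt{n\ell T/\eps}\big).
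\]
This proves the inequality in Lemma~\ref{lem:any}, and \eqref{eq:eps} gives its order. For Theorem~\ref{thm:pers}, take $t=T$ and note that the failure event adds at most $nT\cdot C/T$ in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:perslow}}
With $x_t$ a fixed unit vector, any independent valuations in $[0,1]$ with densities at most $B$ satisfy our assumptions. Let $\gamma_{j,y}=1$ for $j\ge2$. Let every product other than $2$ be uniform on $[1-\frac1{32n},1]$. In instance $0$, product $2$ has demand
\[
D_2^0(u)=\begin{cases}1-4u,&0\le u\le1/8,\\ 1/(16u),&1/8\le u\le1/2,\\ (1-u)/4,&1/2\le u\le1.\end{cases}
\]
Thus $uD_2^0(u)\le1/16$, with equality on $[1/8,1/2]$. Split $[1/4,1/2)$ into $K$ cells of width $h=1/(4K)$. Instance $k\in[K]$ adds to $D_2^0$ a tent $\tau_k$ of height $h/8$ on cell $k$. The base density there is at least $1/4$, so this is a demand curve. In every instance $D_2(u)\le1-u$.

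A bundle of product $2$ with $m\ge1$ other products earns at most $\max_{u\in[0,1]}(m+u)(1-u)=m$. Hence a plan that does not offer product $2$ alone earns at most $n-1$ in every instance. Selling all products separately earns at least $n-1+1/32$. So an optimal plan of instance $0$, with revenue $r_0^*$, offers product $2$ alone. Its first offer sells with probability at least $r_0^*/n\ge1/2$, and the price of product $2$ affects no other sale. Moving that price to the center of cell $k$ shows that the optimum of instance $k$ is at least $r_0^*+h/64$.

Let $T_k$ count the periods whose plan offers product $2$ alone at a price in cell $k$. Any other plan earns at most $r_0^*$ in instance $k$. The regret there is thus at least $(h/64)\,\E_k[T-T_k]$.

In each period, only the offer $(S,p)$ with $2\in S$ has a law that depends on the instance. Its bias is $\E D_2(p-V_{S\setminus\{2\}})$. By joint convexity of $\mathrm{kl}$, its divergence between instances $0$ and $k$ is at most $C\,\E\tau_k(p-V_{S\setminus\{2\}})^2$. The tents have disjoint supports, so the transcript laws satisfy $\sum_k\KL(P_0\|P_k)\le CTh^2$. By Pinsker's inequality,
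\[
\frac1K\sum_k\E_kT_k\le\frac TK+CT\sqrt{Th^2/K}.
\]
This is at most $T/2$ for $K=\lceil C'T^{1/3}\rceil$ with $C'$ large. Some instance then has regret at least $hT/128\ge cT^{2/3}$. \qed

\section{Proof of Section~\ref{sec:switch}}
\subsection{Proof of Theorem~\ref{thm:switch}}
Consider the first phase continued to time $T$ without switching. Conditional on the features, Lemmas~\ref{lem:good}--\ref{lem:any} apply, and $n^2N\le C\Lambda'$. With probability at least $1-C/T$ the following hold for all $t$.
\begin{itemize}
\item By Lemma~\ref{lem:any}, $\sum_{s\le t}(r_u^*(X_s)-R_s)\le C\Lambda'$.
\item By Lemma~\ref{lem:good}(i) and (ii), $|\hat r_s-r_b^*(X_s)|\le C\Lambda'/T$ in every selling period. For $n=2$ this uses $(\ell/N)^{2/5}\le(\ell/T)^{2/7}$.
\item By Hoeffding's inequality, $\sum_{s\le t}r_u^*(X_s)$ and $\sum_{s\le t}r_b^*(X_s)$ are within $n\sqrt{T\ell}\le\Lambda$ of $t\bar r_u$ and $t\bar r_b$.
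\end{itemize}
There are at most $C\Lambda'/n$ mean and shape periods. Hence, for a universal $C_0$ and all $t$,
\begin{equation}\label{eq:sw}
t\bar r_u-\sum_{s\le t}R_s\le C_0\Lambda',\qquad \Big|Z_t-\Big(t\bar r_b-\sum_{s\le t}R_s\Big)\Big|\le C_0\Lambda'.
\end{equation}

If $\bar r_u\ge\bar r_b$, then $Z_t\le2C_0\Lambda'$ for all $t$. The algorithm never switches and loses at most $C_0\Lambda'$.

If $\bar r_b>\bar r_u$, let $\tau\le T$ be the last unbundled period. Since $Z_{\tau-1}\le2C_0\Lambda'$, the loss up to $\tau$ is at most $3C_0\Lambda'+n$. The customers after the stopping time $\tau$ are independent of the past. The valuation $V_{t,[n]}/n$ satisfies Assumptions~\ref{as:b} and~\ref{as:d} with one product and density bound $nB$. By Lemma~\ref{lem:any}, the expected loss after $\tau$ is at most $n\cdot CnB(1+d)^{1/3}(T\ell)^{2/3}\le C\Lambda$.

In both cases the failure event adds at most $Cn$. \qed

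\subsection{Proof of Theorem~\ref{thm:switchlow}}
Let $\cF$ consist of the unbundled formats and the grand bundle. With constant features, a one-switch policy is a policy for $\cF$ with the same benchmark. Theorem~\ref{thm:perslow} therefore gives $cT^{2/3}$ for every $n$. It remains to treat $n=2$. We use valuations in $[0,8]$ with densities at most $3$, and divide all valuations and prices by $8$ at the end.

\paragraph{Base instance.} Let $K=\lceil T^{2/7}\rceil$, $h=1/(8K)$ and $\Delta=\Gamma^*h^2K/2=\Gamma^*h/16$, with $\Gamma^*$ as in Appendix~\ref{app:inst} for $n=2$. For $u>-1$ let $\zeta(u)=\sum_{j\ge1}(u+j)^{-2}$. Telescoping and comparison with integrals give
\[
\int_{p-1}^p\zeta(u)\,du=\frac1p\quad(p>0),\qquad \frac1{u+1}\le\zeta(u)\le\frac1{u+1/2}\quad(u\ge0).
\]
Also $2(u+1)^{-3}\le-\zeta'(u)\le2\zeta(u)/(u+1)$.

The ancillary's base valuation is uniform on $[0,1]$. The focal demand $D_1^0$ equals $\min\{1,\zeta\}$ on $[0,3]$. It then falls with slope $-1$ to the level $1/8$, stays there until $\bar u=31/4+16\Delta$, and falls with slope $-1$ to zero. For large $T$ it reaches zero before $8$. Its density is at most $2$ and has bounded variation, and $D_1^0\le\zeta$ on $(-1,5]$.

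The base demand for the bundle is $\int_{p-1}^pD_1^0$. For $0<p\le5$ it is at most $1/p$, with equality on $[2,3]$. For $p\ge5$ it is at most $\frac18\min\{1,(9-p)_+\}\le1/p$. So the base bundle revenue is at most $1$, and equals $1$ on $[2,3]$.

Now perturb as in Appendix~\ref{app:inst} with $I_1=[2,9/4]$ and $I_2=[1/8,1/4]$. The conditions there follow from the bounds on $\zeta$ and $\zeta'$.

\paragraph{Unbundled revenue.} For large $T$ and all signs, an ancillary price in $I_2$ earns at most $1/5$ per focal sale. The best ancillary price is therefore $1/2$, which earns $1/4$. Hence $\bar r_u=\max_u(u+1/4)D_1(u)$. On $[0,5]$ this expression is at most $21/22+h$. It increases on $[5,\bar u]$ and decreases afterwards. Thus, for all signs,
\[
\bar r_u=(\bar u+1/4)/8=1+2\Delta.
\]

Call an unbundled period \emph{informative} if the focal price lies in $I_1$ or the ancillary price lies in $I_2$. In the first case its expected revenue is at most $21/22+h$. In the second case, with focal price $u\le8$, it is at most
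\[
(u+1/5)D_1(u)\le\frac{u+1/5}{u+1/4}\,\bar r_u\le\Big(1-\frac1{165}\Big)\bar r_u.
\]
Every informative period therefore loses at least $1/165$.

\paragraph{Bundle revenue.} Each $\delta_i$ is the derivative of a compactly supported function bounded by $Ch^2$, and both base densities have bounded variation. So the first two terms on the right of \eqref{eq:expand} are $O(h^2)$. The third term is $G$, which is supported in $[2,3]$. Under $H_s$ it reaches the value $\Gamma^*h^2K=2\Delta$. For typical signs under $H_0$ it is $O(h^{4/3})$. For large $T$ we conclude that
\[
\bar r_b\ge1+3\Delta\ \text{ under every }H_s,\ s\ge K,\qquad \bar r_b\le1+\Delta\ \text{ for typical signs under }H_0.
\]
In either case each period in the wrong format loses at least $\Delta$. No period has negative expected loss.

\paragraph{Reduction to the hidden shift.} Let $N=\lfloor cK^{5/2}\rfloor$. Let $\mathcal A$ be the event that the policy starts bundling by period $T/2$, after at most $N$ informative periods. Whether $\mathcal A$ occurs can be decided with at most $2N$ queries. Indeed, we can simulate the policy until it switches, passes period $T/2$, or requests informative period number $N+1$, and offers outside $I_1$ and $I_2$ have known laws. For small $c$, Lemma~\ref{lem:shift} and Pinsker's inequality give
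\[
\frac1K\sum_s|P_s(\mathcal A)-P_0(\mathcal A)|\le\frac14.
\]

If $P_0(\mathcal A)\ge1/2$, the regret averaged over the instances of $H_0$ is at least $(1/2-o(1))\Delta T/2$. Otherwise $P_s(\mathcal A^c)\ge1/4$ for some $s$. On $\mathcal A^c$ the policy either stays unbundled for $\lfloor T/2\rfloor$ periods or has more than $N$ informative periods. The regret averaged over the instances of $H_s$ is then at least
\[
\tfrac14\min\{\Delta\lfloor T/2\rfloor,\ N/165\}.
\]
Both $\Delta T$ and $N$ are of order $T^{5/7}$, so in either case some instance has regret at least $cT^{5/7}$. \qed

\end{document}
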